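# An inexact parallel splitting method with a nearly optimal rate when no Lagrange multiplier exists

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study separable variational inequalities with linear constraints and Lipschitz monotone mappings. The $O(1/t)$ guarantee of the inexact parallel splitting augmented Lagrangian method of Kou, Li and Wang relies on a Lagrange multiplier. Without one, its constraint violation can decay almost as slowly as $t^{-1/2}$. We give a parallel splitting method that needs neither a multiplier nor the Lipschitz constant, only a ball that meets the feasible set. After $t$ operations, the constraint violation and the strong gap over the feasible points of that ball are both at most $O(\log\log t/t)$. The rate is $O(1/t)$ if only evaluations of the mappings are counted. If a solution in the ball has a multiplier, the rate is $O(1/t)$ in all operations, with a constant that is doubly logarithmic in the norm of the multiplier. For deterministic methods in high dimension, we prove that the total cost is optimal up to the double logarithm, and that a doubly logarithmic term is unavoidable.

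**Keywords:** variational inequalities; parallel splitting; inexact criterion; constraint qualification; oracle complexity

## 1 Introduction

We consider the variational inequality (VI) of finding $v^*\in\Omega$ such that

$$\langle Q(v^*),v-v^*\rangle\ge0,\quad\forall v\in\Omega,\tag{1}$$

where

$$v=\begin{pmatrix}x\\y\end{pmatrix},\qquad Q(v)=\begin{pmatrix}f(x)\\g(y)\end{pmatrix},\qquad\Omega=\{v\in\mathcal C\mid Kv=b\}.\tag{2}$$

Here $\mathcal C=\mathcal X\times\mathcal Y\subseteq\mathbb R^n$ is a product of nonempty closed convex sets, $K=[A\ \ B]\in\mathbb R^{m\times n}$, and $f$ and $g$ are monotone on $\mathcal X$ and $\mathcal Y$.

He [2] introduced a splitting augmented Lagrangian method that treats the two blocks simultaneously. In [3, 4], its subproblems were replaced by projections subject to inexact criteria. Kou, Li and Wang [1] relaxed these criteria. With $w=(v,\lambda)$ and $F(w)=(Q(v)-K^T\lambda,\ Kv-b)$, they proved that an average $\hat w_t=(\hat v_t,\hat\lambda_t)$ of their predictors satisfies

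$$\langle F(w),\hat w_t-w\rangle\le O(1/t)\,\|w^0-w\|^2,\quad\forall w\in\mathcal C\times\mathbb R^m.\tag{3}$$

They assume that there is a Karush–Kuhn–Tucker (KKT) pair:

$$v^*\in\Omega,\qquad0\in Q(v^*)-K^T\lambda^*+N_{\mathcal C}(v^*).\tag{4}$$

Under (4), inequality (3) gives $\|K\hat v_t-b\|=O(1/t)$, with a constant that grows with $\|\lambda^*\|$. However, (4) is stronger than solvability of (1). It can fail when $\mathcal C$ only touches the affine set $\{Kv=b\}$, and the multiplier can be arbitrarily large near such a configuration.

The faster methods found since have the same dependence. Anchored extragradient methods [5–8] reduce the KKT residual at the optimal non-ergodic rate $O(1/t)$, but their bounds are proportional to the distance to $(v^*,\lambda^*)$. Multipliers also enter the analysis of primal–dual methods for functional constraints [9]; see [10] for recent parameter-free work. To our knowledge, the guarantees for monotone VIs that avoid multipliers are of order $1/\sqrt t$. They come from primal methods designed for a more general setting [11]; see also [12]. In convex minimization, level-set methods avoid a polynomial dependence on the multiplier at a logarithmic cost [13, 14]. They search over objective values, which a VI does not have.

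In this paper we dispense with (4). Fix $v^0\in\mathcal C$ and $R>0$, and put

$$\Omega_R=\{v\in\Omega\mid\|v-v^0\|\le R\},\qquad\operatorname{Gap}_R(v)=\max_{v'\in\Omega_R}\langle Q(v),v-v'\rangle .$$

We call $v\in\mathcal C$ an *$(\varepsilon,\delta)$-solution* if

$$\operatorname{Gap}_R(v)\le\varepsilon\quad\text{and}\quad\|Kv-b\|\le\delta.\tag{5}$$

By monotonicity, this strong gap dominates the weak gap $\max_{v'\in\Omega_R}\langle Q(v'),v-v'\rangle$ that underlies (3). Both gaps may be negative at an infeasible point.

Suppose that $Q$ is $L$-Lipschitz and $\Omega_R\neq\emptyset$. Our method finds an $(\varepsilon,\delta)$-solution with

$$O\Big(\frac{LR^2}{\varepsilon}+\chi\Big)\ \text{ evaluations of }f,g\qquad\text{and}\qquad O\Big(\frac{LR^2}{\varepsilon}+\Big(1+\frac{\|K\|R}{\delta}\Big)\chi\Big)$$

projections and matrix–vector products (Theorem 4.2). Here

$$\chi\le\log_2\log_2\Big(4+\frac{R\|Q(v^0)\|+LR^2}{\varepsilon}\Big).$$

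If (4) holds with $v^*\in\Omega_R$, then also $\chi\le\log_2\log_2(4+\delta\|\lambda^*\|/\varepsilon)$.

The idea is to regularize the distance to $v^0$ and the constraint violation with one common weight. We raise this weight only until the regularized solution lies in a fixed annulus. The outer radius controls infeasibility. The inner radius makes the gap nonpositive, however large the weight has become. Raising the weight does not make the regularized problem harder, and the weight is needed only up to a factor of two.

Several ingredients are borrowed. The subproblems are solved by the anchored extra-proximal scheme of Jiang and Yoon [8], which builds on [5, 6, 15]. Nesting two solvers to save evaluations is the sliding technique of [16, 17]. Adjusting a weight until a solution has a prescribed norm is familiar from trust-region methods [18]. Bisection on the exponent of a parameter was used in [19].

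Section 2 collects the tools, and Section 3 states the method. Section 4 proves convergence and the rates. Section 5 gives a slow example for the method of [1] and the lower bounds. Section 6 concludes.

## 2 Preliminaries

Vector norms are Euclidean and matrix norms are spectral. For a closed convex set $\mathcal Z$, we write $P_{\mathcal Z}$ for the projection and $N_{\mathcal Z}$ for the normal cone. The projection is nonexpansive, and $z-P_{\mathcal Z}[z]\in N_{\mathcal Z}(P_{\mathcal Z}[z])$.

We work under the following assumptions.

- **(A1)** The projections onto $\mathcal X$ and $\mathcal Y$ can be computed, and $\|K\|$ is known. An upper bound may replace $\|K\|$ throughout.
- **(A2)** The mappings $f$ and $g$ are monotone and $L$-Lipschitz on $\mathcal X$ and $\mathcal Y$. The constant $L$ need not be known.
- **(A3)** We are given $v^0\in\mathcal C$ and $R>0$ with $\Omega_R\ne\emptyset$.

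We next describe the anchored scheme. Start from any $z^0$, with $e^0=0$ and $\Gamma_0=0$. Given a step $a_k>0$, define

$$\Gamma_{k+1}=\Gamma_k+a_k,\quad\tau_k=\frac{a_k}{\Gamma_{k+1}},\quad c^k=\tau_kz^0+(1-\tau_k)z^k,\quad\tilde z^k=c^k-\tau_k\Gamma_ke^k.\tag{6}$$

The first assertion below is [8, Theorem 3.3]. We include its short proof.

**Lemma 2.1** *Let $T$ be a monotone set-valued operator with a zero $z^*$. Suppose that at each step*

$$e^{k+1}\in T(z^{k+1}),\qquad\|z^{k+1}+a_ke^{k+1}-c^k\|\le\|z^{k+1}-\tilde z^k\|.\tag{7}$$

*Then $\|e^k\|\le2\|z^0-z^*\|/\Gamma_k$ for $k\ge1$. If $T$ is strongly monotone with modulus $1$ and $\Gamma_k\ge10$, then*

$$\|z^k-z^*\|\le\|e^k\|\le\tfrac14\|z^k-z^0\|.\tag{8}$$

*Proof* Translate so that $z^0=0$. Put $p^k=\Gamma_ke^k$ and $V_k=\frac12\|p^k\|^2+\langle p^k,z^k\rangle$. Fix $k$ and write

$$\tau=\tau_k,\qquad q=p^{k+1}-p^k,\qquad r=z^{k+1}+\tau p^{k+1}-(1-\tau)z^k.$$

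Then (7) reads $\|r\|\le\|r-\tau q\|$. Moreover,

$$z^{k+1}-z^k=r-\tau(z^k+p^{k+1}),\qquad(1-\tau)(z^{k+1}-z^k)=r-\tau(z^{k+1}+p^{k+1}).$$

By monotonicity, and trivially when $k=0$,

$$0\le\langle(1-\tau)p^{k+1}-p^k,z^{k+1}-z^k\rangle=\langle q,r\rangle-\tfrac\tau2\|q\|^2-\tau(V_{k+1}-V_k).$$

Hence $2\tau^2(V_{k+1}-V_k)\le\|r\|^2-\|r-\tau q\|^2\le0$, and so $V_k\le V_0=0$. Since $\langle p^k,z^k-z^*\rangle\ge0$, we get $\frac12\|p^k\|^2\le\|p^k\|\|z^*\|$. This is the first assertion.

Strong monotonicity gives $\|z^k-z^*\|\le\|e^k\|$. If $\Gamma_k\ge10$, then $5\|e^k\|\le\|z^*\|\le\|z^k\|+\|e^k\|$, which proves (8). □

**Lemma 2.2** *Let $\mathcal Z$ be nonempty, closed and convex. Let $h$ be affine, $\Lambda$-Lipschitz and strongly monotone with modulus $1$. Perform $\lceil10\Lambda\rceil$ steps of (6) with $a_k=1/\Lambda$ and*

$$z^{k+1}=P_{\mathcal Z}\big[c^k-h(\tilde z^k)/\Lambda\big],\qquad e^{k+1}=h(z^{k+1})-h(\tilde z^k)+\Lambda(c^k-z^{k+1}).\tag{9}$$

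*The last pair, denoted by $(\hat z,d)=\operatorname{Split}(h,\Lambda,z^0)$, satisfies*

$$d\in h(\hat z)+N_{\mathcal Z}(\hat z),\qquad\|d\|\le\tfrac14\|\hat z-z^0\|.$$

*Proof* The operator $T=h+N_{\mathcal Z}$ has a zero, because a continuous strongly monotone VI on a nonempty closed convex set has a unique solution [20]. The projection in (9) gives $e^{k+1}\in T(z^{k+1})$. The vector on the left of the inequality in (7) is $(h(z^{k+1})-h(\tilde z^k))/\Lambda$, so (7) holds. Now apply (8). □

## 3 The inexact parallel splitting method

Fix $\varepsilon,\delta>0$. Stage $i=0,1,\dots$ aims at the accuracies $\varepsilon_i=2^{-i}\varepsilon$ and $\delta_i=2^{-i}\delta$. We use the scaled variables

$$z=(u,\mu)\in\mathcal Z=\mathcal U\times\mathbb R^m,\qquad\mathcal U=(\mathcal C-v^0)/R,\qquad v(z)=v^0+Ru.$$

For an integer $j\ge0$, called a *level*, define

$$Q_{ij}(z)=\frac{R}{2^j\varepsilon_i}\begin{pmatrix}Q(v(z))\\0\end{pmatrix},\qquad S_i(z)=z+\frac8{\delta_i}\begin{pmatrix}RK^T\mu\\b-Kv(z)\end{pmatrix},\qquad T_{ij}=Q_{ij}+S_i+N_{\mathcal Z}.\tag{10}$$

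The linear part of $S_i-I$ is skew-symmetric. Thus $T_{ij}$ is strongly monotone with modulus $1$ and has a unique zero $z_{ij}$. We write $\rho_{ij}=\|z_{ij}\|$. The following procedure approximates $z_{ij}$ to a fixed relative accuracy.

**The test of level $j$ at stage $i$**

**Step 0** Set $z^0=e^0=0$, $\Gamma_0=0$, $a=10$ and $k=0$.

**Step 1** (Prediction) Compute $c^k$ and $\tilde z^k$ from (6) with $a_k=a$, and let $\bar z=P_{\mathcal Z}[\tilde z^k]$. With

$$h(z)=z-c^k+a\big(Q_{ij}(\bar z)+S_i(z)\big),\qquad\Lambda=1+a\big(1+8R\|K\|/\delta_i\big),$$

compute $(\hat z,d)=\operatorname{Split}(h,\Lambda,\tilde z^k)$.

**Step 2** (Inexact criterion) Let $\xi=Q_{ij}(\hat z)-Q_{ij}(\bar z)$. If

$$a\|\xi\|\le\tfrac34\|\hat z-\tilde z^k\|\tag{11}$$

is violated, halve $a$ and return to Step 1.

**Step 3** (Correction) Accept $a_k=a$ and set

$$z^{k+1}=\hat z,\qquad e^{k+1}=\xi+(d+c^k-\hat z)/a.$$

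If $\Gamma_{k+1}<10$, increase $k$ by one and go to Step 1. Otherwise return $z=z^{k+1}$. The level *passes* if $\|z\|\le6$ and *fails* otherwise.

**The main algorithm**

Set $l_0=0$. For $i=0,1,\dots$, do the following.

**Step A** Test the levels $l_i,\ l_i+1,\ l_i+2,\ l_i+4,\ l_i+8,\dots$ until one passes.

**Step B** If $l_i$ passes, set $j_i=l_{i+1}=l_i$. Otherwise bisect between the last failing level and the passing level, keeping a failing lower end and a passing upper end. Stop when the ends are consecutive. Call the upper end $j_i$ and set $l_{i+1}=j_i-1$.

**Step C** Output $v_i=v(z)$, where $z$ is the point returned by the test of level $j_i$.

**Remark 3.1** We call one iteration of (9) a *splitting step*. It uses one projection onto $\mathcal X$, one projection onto $\mathcal Y$, and a bounded number of products with $A$, $B$ and their transposes. The two blocks are updated simultaneously. An *evaluation* means one call to $f$ and one to $g$. Evaluations also run in parallel, and they occur only at points of $\mathcal C$.

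**Remark 3.2** The outcomes of the tests need not be monotone in $j$. Step B only looks for a failure followed by a pass. No level is tested twice in one stage.

## 4 Convergence

In this section (A1)–(A3) hold. The constants in the $O(\cdot)$ bounds of the lemmas and theorems are absolute. The role of the multiplier is taken by

$$\sigma(\delta)=\inf_{v\in\Omega_R,\ \lambda\in\mathbb R^m}\Big\{R\operatorname{dist}\big(0,Q(v)-K^T\lambda+N_{\mathcal C}(v)\big)+\delta\|\lambda\|\Big\}.\tag{12}$$

The algorithm does not use this quantity. Taking $\lambda=0$ shows that

$$\sigma(\delta)\le M:=R\|Q(v^0)\|+LR^2.$$

If (4) holds with $v^*\in\Omega_R$, then also $\sigma(\delta)\le\delta\|\lambda^*\|$.

Let $J_i$ be the least integer $j\ge0$ with $2^j\varepsilon_i\ge\sigma(\delta_i)$. Since $\sigma(\delta)/\delta$ is nonincreasing in $\delta$, the sequence $J_i$ is nondecreasing.

### 4.1 The global convergence

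We first show that the cost of a test does not depend on $\rho_{ij}$.

**Lemma 4.1** *Let $\ell=LR^2/(2^j\varepsilon_i)$. The test of level $j$ at stage $i$ uses $O(1+\ell)$ evaluations and $O(1+\ell+R\|K\|/\delta_i)$ projections and products. It returns $z\in\mathcal Z$ for which some $e\in T_{ij}(z)$ satisfies*

$$\|e\|\le\tfrac14\|z\|,\qquad\tfrac34\|z\|\le\rho_{ij}\le\tfrac54\|z\|.\tag{13}$$

*Proof* The mapping $Q_{ij}$ is $\ell$-Lipschitz on $\mathcal Z$, and $\|\hat z-\bar z\|\le\|\hat z-\tilde z^k\|$. So (11) holds whenever $a\ell\le3/4$. Every trial step therefore satisfies $10/a\le1+27\ell$. It follows that there are $O(1+\ell)$ trials, accepted or rejected.

The accepted steps sum to less than $20$. The rejected steps also sum to less than $20$, because $a$ is halved at each rejection and never increased. A trial uses two evaluations, one projection, and at most $11+10a(1+8R\|K\|/\delta_i)$ splitting steps. Summing over the trials gives the counts.

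By Lemma 2.2,

$$(d+c^k-\hat z)/a\in Q_{ij}(\bar z)+S_i(\hat z)+N_{\mathcal Z}(\hat z).$$

Hence $e^{k+1}\in T_{ij}(z^{k+1})$. At an accepted step,

$$\|z^{k+1}+ae^{k+1}-c^k\|=\|d+a\xi\|\le\big(\tfrac14+\tfrac34\big)\|z^{k+1}-\tilde z^k\|.$$

Thus (7) holds, and (8) gives $\|z-z_{ij}\|\le\|e\|\le\frac14\|z\|$. This implies (13). □

**Lemma 4.2** *If $e\in T_{ij}(z)$ and $v=v(z)$, then*

$$\operatorname{Gap}_R(v)\le2^j\varepsilon_i\big(\|e\|(\|z\|+1)+\|z\|-\|z\|^2\big),\qquad\|Kv-b\|\le\frac{\delta_i}8\big(\|z\|+\|e\|\big).\tag{14}$$

*Proof* Let $v'\in\Omega_R$ and $z'=((v'-v^0)/R,0)$. Then $z'\in\mathcal Z$ and $\|z'\|\le1$. Since $Kv'=b$,

$$\langle S_i(z)-z,z-z'\rangle=\frac8{\delta_i}\big(\langle\mu,K(v-v')\rangle+\langle b-Kv,\mu\rangle\big)=0.$$

Every element of $N_{\mathcal Z}(z)$ has a nonnegative inner product with $z-z'$. Therefore

$$\frac{\langle Q(v),v-v'\rangle}{2^j\varepsilon_i}\le\langle e-z,z-z'\rangle\le\|e\|(\|z\|+1)+\|z\|-\|z\|^2.$$

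The second bound follows because the last component of $e$ is $\mu+8(b-Kv)/\delta_i$. □

The first bound in (14) becomes negative once $\|z\|$ is moderately large and $\|e\|\le\|z\|/4$. The next lemma shows that the search cannot step over this range.

**Lemma 4.3** *For all $i,j\ge0$:*

1. $\rho_{i,j+1}\ge\rho_{ij}/2$;
2. $\rho_{i+1,j}\ge\rho_{ij}$;
3. $\rho_{ij}<3$ *if $j\ge J_i$.*

*Proof* Write $z=(u,\mu)=z_{ij}$, $v=v(z)$, $\rho=\rho_{ij}$, $s=2^j\varepsilon_i$ and $\kappa=8R/\delta_i$. The inclusion $0\in T_{ij}(z)$ means

$$-s(u+\kappa K^T\mu)\in RQ(v^0+Ru)+N_{\mathcal U}(u),\qquad\mu=8(Kv-b)/\delta_i.\tag{15}$$

(1) The point $z'=(u',\mu')=z_{i,j+1}$ satisfies (15) with $2s$ in place of $s$. The right-hand side of the inclusion is monotone in $u$, and $\kappa K(u-u')=\mu-\mu'$. Hence $\langle z-2z',z-z'\rangle\le0$. With $\rho'=\|z'\|$, the Cauchy–Schwarz inequality gives $(\rho-2\rho')(\rho-\rho')\le0$. Thus $\rho'\ge\rho/2$.

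(2) We have $T_{ij}=I+2^i(T_{0j}-I)$, and $T_{0j}-I$ is monotone. For $z'=z_{i+1,j}$ this gives $\langle2z-z',z-z'\rangle\le0$. As before, $(2\rho-\|z'\|)(\rho-\|z'\|)\le0$, so $\|z'\|\ge\rho$.

(3) Take $v'\in\Omega_R$, $\lambda\in\mathbb R^m$ and $\nu\in N_{\mathcal C}(v')$. Monotonicity of $Q$ gives

$$\langle Q(v),v-v'\rangle\ge\langle Q(v')-K^T\lambda+\nu,v-v'\rangle+\langle\lambda,Kv-b\rangle.$$

Here $\|v-v'\|\le R(\rho+1)$ and $\|Kv-b\|\le\delta_i\rho/8$. Optimizing over $v'$, $\lambda$ and $\nu$ yields

$$\operatorname{Gap}_R(v)\ge-\sigma(\delta_i)(\rho+1).$$

By (14) with $e=0$, we obtain $s(\rho^2-\rho)\le\sigma(\delta_i)(\rho+1)$. If $j\ge J_i$, then $s\ge\sigma(\delta_i)$, and so $\rho\le1+\sqrt2$. □

**Theorem 4.1** *Every stage terminates, with $l_{i+1}\le j_i\le J_i$. The output $v_i$ is an $(\varepsilon_i,\delta_i)$-solution, and $\|v_i-v^0\|\le6R$.*

*Suppose in addition that $\Omega_R=\Omega$, or that (1) has a solution $v^*$ with $\|v^*-v^0\|<R$. Then every cluster point of $\{v_i\}$ solves (1), and the distance from $v_i$ to the solution set tends to zero.*

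*Proof* By (13), a failing level has $\rho_{ij}>9/2$. Lemma 4.3(3) then shows that every level $j\ge J_i$ passes, so the stage terminates. Either $j_i=l_i$ or the level $j_i-1$ fails. Since $J_i$ is nondecreasing, induction gives $l_{i+1}\le j_i\le J_i$.

Let $z$ be the point used in Step C. Then $\|z\|\le6$, so $\|v_i-v^0\|\le6R$. From (13) and (14),

$$\|Kv_i-b\|\le\tfrac{15}{16}\delta_i,\qquad\operatorname{Gap}_R(v_i)\le2^{j_i}\varepsilon_i\,\frac{\|z\|(5-3\|z\|)}4.\tag{16}$$

The last fraction never exceeds $25/48$. This settles the case $j_i=0$.

Let $j_i>0$. If $j_i=l_i$, this level failed at an earlier stage, and Lemma 4.3(2) gives $\rho_{i,j_i}>9/2$. Otherwise $j_i-1$ failed at the current stage, and Lemma 4.3(1) gives $\rho_{i,j_i}>9/4$. In both cases (13) yields $\|z\|>9/5>5/3$. By (16), the gap is then negative.

Finally, let $\bar v$ be a cluster point. Then $\bar v\in\Omega$, and the affine function $\varphi(v)=\langle Q(\bar v),\bar v-v\rangle$ is nonpositive on $\Omega_R$. If $\Omega_R=\Omega$, this says that $\bar v$ solves (1).

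In the other case, $\varphi(v^*)\ge\langle Q(v^*),\bar v-v^*\rangle\ge0$. So $v^*$ is a local maximizer of $\varphi$ on $\Omega$, with value zero. Since $\Omega$ is convex, it is a global maximizer, and again $\bar v$ solves (1). The last assertion follows because $\{v_i\}$ is bounded. □

### 4.2 Convergence rate

Put

$$\alpha=\frac{LR^2}\varepsilon,\qquad\beta=\frac{\|K\|R}\delta,\qquad\chi=\log_2\log_2\Big(4+\frac{\sigma(\delta)}\varepsilon\Big).$$

Let $n_i$ be the number of tests at stage $i$, and let $\Delta_i=l_{i+1}-l_i\ge0$.

**Lemma 4.4** *We have*

$$n_i\le3+2\log_2(1+\Delta_i),\qquad\sum_{k=0}^i\Delta_k\le J_i.\tag{17}$$

*Stage $i$ uses $O(2^i\alpha+n_i)$ evaluations and $O(2^i\alpha+(1+2^i\beta)n_i)$ projections and products.*

*Proof* If $l_i$ or $l_i+1$ is the first level to pass, then $n_i\le2$. Otherwise Step A ends at $l_i+2^q$ for some $q\ge1$, after $q+2$ tests. The bisection adds $q-1$ tests, and $\Delta_i\ge2^{q-1}$. This proves the first inequality. The sum in (17) equals $l_{i+1}\le J_i$.

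The levels tested in one stage are distinct. Their constants $\ell=2^{i-j}\alpha$ therefore sum to at most $2^{i+1}\alpha$. Now apply Lemma 4.1. □

**Theorem 4.2** *Under (A1)–(A3), stage $0$ returns an $(\varepsilon,\delta)$-solution after*

$$O(\alpha+\chi)\ \text{ evaluations}\qquad\text{and}\qquad O\big(\alpha+(1+\beta)\chi\big)\ \text{ projections and products}.$$

*Proof* We have $1+J_0\le2\log_2(4+\sigma(\delta)/\varepsilon)$. Hence $n_0\le5+2\chi\le7\chi$. The claim follows from Theorem 4.1 and Lemma 4.4. □

When the algorithm continues through all the stages, the search costs less on average. Let $E_i$ be the number of evaluations in stages $0,\dots,i$. Let $W_i$ be the total number of evaluations, projections and products in those stages.

**Theorem 4.3** *Assume (A1)–(A3), and put $D=1+\alpha+\beta$ and $G=\log_2(4+M/\varepsilon)$. The outputs satisfy $\operatorname{Gap}_R(v_i)\le2^{-i}\varepsilon$ and $\|Kv_i-b\|\le2^{-i}\delta$. Moreover:*

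1. $E_i=O\big((1+\alpha)2^i+G\big)$.
2. $W_i=O\big(D\,2^i\log_2(i+G)\big)$.
3. $\frac1I\sum_{i=0}^{I-1}2^{-i}W_i=O\big(D(1+G/I)\big)$ *for every $I\ge1$.*
4. *If (4) holds with $v^*\in\Omega_R$, then*
$$W_i=O\Big(D\,2^i\log_2\log_2\Big(4+\frac{\delta\|\lambda^*\|}\varepsilon\Big)\Big),\qquad\limsup_{i\to\infty}2^{-i}W_i=O(D).$$
*In this case, let $\lambda_i=-8\cdot2^{j_i}(\varepsilon/\delta)\mu$, where $z=(u,\mu)$ is the point used in Step C. Then*
$$\operatorname{dist}\big(0,Q(v_i)-K^T\lambda_i+N_{\mathcal C}(v_i)\big)\le\frac8R\,2^{-i}\max\{\varepsilon,2\delta\|\lambda^*\|\}.$$

*Proof* The accuracy was proved in Theorem 4.1. By Lemma 4.4,

$$E_i=O\Big(2^i\alpha+\sum_{k\le i}n_k\Big),\qquad W_i=O\Big(D\sum_{k\le i}2^kn_k\Big).\tag{18}$$

Since $\sigma(\delta_i)\le M$, we have $J_i\le i+1+G$. Inserting $n_k\le3+2\log_2(1+J_i)$ in (18) proves (2).

For integers $\Delta\ge0$ we have $\log_2(1+\Delta)\le\Delta$. Thus (17) also gives

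$$\sum_{k\le i}n_k\le3(i+1)+2J_i\le5(i+1)+2G.$$

This proves (1). It proves (3) as well, because

$$\sum_{i<I}2^{-i}\sum_{k\le i}2^kn_k\le2\sum_{k<I}n_k.$$

Under the hypothesis of part (4), $2^{J_i}\le\max\{1,2\delta\|\lambda^*\|/\varepsilon\}$ for all $i$. This gives the first bound on $W_i$. It also shows that $\Delta_i=0$, and hence $n_i\le3$, for all large $i$. The bound on the upper limit follows from (18).

Finally, the first component of the vector $e$ in (13) belongs to

$$u+\frac R{2^{j_i}\varepsilon_i}\big(Q(v_i)-K^T\lambda_i+N_{\mathcal C}(v_i)\big).$$

The residual bound follows from $\|e\|+\|u\|\le8$ and $j_i\le J_i$. □

**Remark 4.1** Consider a fixed problem and the latest available output. By part (1), both errors in (5) are $O(1/t)$ after $t$ evaluations. By part (2), they are $O(\log\log t/t)$ after $t$ operations of any kind. Part (3) says that the extra factor is bounded on average over the stages. None of these statements needs a multiplier.

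If a KKT pair with $v^*\in\Omega_R$ exists, part (4) gives a non-ergodic $O(1/t)$ bound on the full KKT residual. By monotonicity, this implies an $O(1/t)$ bound of the form (3) on bounded sets of test points.

## 5 Examples and lower bounds

### 5.1 The method of Kou, Li and Wang without a multiplier

In this subsection we use the notation of [1].

**Proposition 5.1** *For every $a>1/2$ there is an instance of (1)–(2), with compact sets, constant mappings and a unique solution, that has the following property. The method of [1], run without its stopping test and with either correction form, satisfies $\|K\hat v_t-b\|\ge t^{-a}$ for all large $t$.*

*Proof* Choose $p>2$ with $p/(2p-2)<a$. Let

$$\mathcal X=\{x\in\mathbb R^2\mid|x_1|^p\le x_2\le1\},\quad f\equiv(-1,0),\quad A=(0,1),$$

and let $\mathcal Y=\{0\}$, $g=0$, $B=1$, $b=0$. Then $\Omega=\{0\}$. There is no multiplier, because every normal vector to $\mathcal X$ at $0$ has first coordinate zero.

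We use three facts from [1, Lemmas 4.2–4.4 and Theorem 4.3], whose proofs do not need (4). They are the bound (3), a positive lower bound on the steps $\alpha_k^*$, and

$$\|w^{k+1}-w\|^2\le\|w^k-w\|^2+2\gamma\alpha_k^*\langle F(\hat w^k),w-\hat w^k\rangle,\quad\forall w\in\mathcal C\times\mathbb R.\tag{19}$$

Since $f$ and $g$ are constant, $\alpha_k^*\le\|G_k^{-1}\|$, where $G_k$ is the block triangular matrix in [1, (14)]. These norms are bounded because $r_k\ge r_0$ and $s_k\ge s_0$.

At $w=0$, the inner product in (19) equals $\hat x_1^k\le1$. Hence $\|w^k\|=O(\sqrt k)$. Since $\hat\lambda^k=\lambda^k-H(Kv^k-b)$, the average satisfies $|\hat\lambda_t|\le c_1\sqrt t$ for some $c_1>0$.

Let $\eta=(2c_1\sqrt t)^{-1/(p-1)}$, and apply (3) with $x=(\eta,\eta^p)$, $y=0$ and $\lambda=0$. For large $t$,

$$(\hat x_t)_1\ge\eta-c_1\sqrt t\,\eta^p-O(1/t)\ge\eta/4.$$

Therefore $\|K\hat v_t-b\|=(\hat x_t)_2\ge(\eta/4)^p$. This is a positive multiple of $t^{-p/(2p-2)}$. □

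### 5.2 Lower bounds

We now consider arbitrary deterministic methods that learn $Q$, $K$ and $\mathcal C$ through evaluations, products and projections. In all the examples, $v^0=0$ and the second block is trivial. The first result uses a classical chain construction; compare [21].

**Proposition 5.2** *Let $t\ge0$ be an integer and $L,\kappa,R>0$. For every deterministic method there are instances satisfying (A1)–(A3), with $\mathcal X=\mathbb R^{2t+3}$, on which the following hold.*

1. *$\|K\|\le\kappa$, and the output after $t$ products satisfies $\|Kv-b\|\ge\kappa R/(2t+4)$.*
2. *The output after $t$ evaluations satisfies $\operatorname{Gap}_R(v)\ge LR^2/(8t+16)$.*
3. *$Q$ is a constant unit vector, $\|K\|\le3$, and (4) holds with $v^*=0$. Yet the multiplier returned after $t$ products satisfies $\|Q-K^T\lambda\|\ge\sqrt3/2$.*

*Proof* Let $N=t+2$. For orthonormal vectors $q_1,\dots,q_N$, with $q_{N+1}=0$, and for $\zeta\in\{1,2\}$, put

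$$U=\sum_{k=1}^N(q_k-\zeta q_{k+1})q_k^T,\qquad\bar q=\sum_{k=1}^N\zeta^{1-k}q_k.$$

Fix $q_1$. At the $k$th query, choose $q_{k+1}$ orthogonal to $q_1,\dots,q_k$ and to all queries so far. The products of the $k$th query with $U$ and $U^T$ then depend only on $q_1,\dots,q_{k+1}$. Choose $q_N$ orthogonal to the earlier vectors, all queries and the output $z$.

Since $U^T\bar q$ is a multiple of $q_N$, we have $\langle Uz-aq_1,\bar q\rangle=-a$. Thus

$$\|Uz-aq_1\|\ge a/\|\bar q\|\quad\text{for }a>0.\tag{20}$$

For $\zeta=1$, the matrix $U$ is monotone, $\|U\|\le2$, $U\bar q=q_1$ and $\|\bar q\|=\sqrt N$.

For (1), take $\zeta=1$, $Q=0$, $K=\kappa U/2$ and $b=\kappa aq_1/2$, with $a=R/\sqrt N$. Then $a\bar q\in\Omega_R$, and (20) gives the claim.

For (2), take $\zeta=1$, $K=0$, $b=0$ and $Q(v)=L(Uv-aq_1)/2$, with $a=R/(2\sqrt N)$. The zero $v^*=a\bar q$ has norm $R/2$. Hence

$$\operatorname{Gap}_R(v)\ge\langle Q(v),v-v^*\rangle+\tfrac R2\|Q(v)\|\ge\frac{LR^2}{8N}.$$

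For (3), take $\zeta=2$, $K=U^T$, $b=0$ and $Q\equiv q_1$. The matrix $U$ is invertible on the span of the $q_k$, so (4) holds. Apply (20) with $z=\lambda$ and $a=1$, noting that $\|\bar q\|^2<4/3$. □

Part (3) explains the choice of (5). In this example a multiplier has norm of order $2^t$, and no bound like Theorem 4.2 can hold for the KKT residual.

It remains to show that the double logarithm cannot be dropped.

**Theorem 5.1** *Let $t\ge0$ be an integer and $0<\varepsilon\le(10t+10)^{-3\cdot2^t}$. For every deterministic method that makes at most $t$ projections, there is an instance on which it fails to return an $(\varepsilon,1/2)$-solution. In this instance $\mathcal X\subset\mathbb R^{2t+4}$ is a polyhedral cone, $Q$ is a constant unit vector, $\|K\|=1$ and $R=2$. Moreover, (4) holds with $\|v^*\|<2$ and $|\lambda^*|\le1$.*

*Proof* Let $N=t+1$, and write points as $v=(h,u,r)\in\mathbb R\times\mathbb R^{2N}\times\mathbb R$. Take $Q\equiv(1,0,0)$ and the constraint $r=1$. The cone will have the form

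$$\mathcal X=\big\{(h,u,r)\mid r\ge0,\ h\ge\theta r,\ h\ge\eta_k\big(r-\sqrt N\langle q_k,u\rangle\big)\ \text{for all }k\big\}.\tag{21}$$

Here $0<\theta\le1$, and there are at most $N$ pairs $(\eta_k,q_k)$, with $\eta_k>0$ and the $q_k$ orthonormal. The point

$$v^*=\Big(\theta,\ \sum_kq_k/\sqrt N,\ 1\Big)$$

and $\lambda^*=\theta$ satisfy (4), and $\|v^*\|\le\sqrt3$.

*The invariant.* We build (21) while answering the queries. We maintain numbers $\theta<\bar\theta\le1$ such that:

- every $\eta_k$ is at least $\bar\theta$;
- every earlier answer is the projection of its query onto the current cone;
- every earlier answer satisfies $h\ge\bar\theta r$.

Initially $\theta=\varepsilon$, $\bar\theta=1$, and there are no pairs. Each query will replace the ratio $\omega=\bar\theta/\theta$ by at least $\sqrt\omega/(10N)$. So $(10N)^2\omega$ is replaced by at least its square root. The assumption on $\varepsilon$ then guarantees $\omega\ge10N$ through all $t$ queries.

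*Answering a query.* Let the query be $(h_0,u_0,r_0)$. After minimization over $u$, projection onto the current cone amounts to minimizing

$$\Phi(h,r)=\frac{(h-h_0)^2+(r-r_0)^2}2+\frac12\sum_k\Big(\frac{r-h/\eta_k}{\sqrt N}-\langle q_k,u_0\rangle\Big)_+^2$$

over $\{r\ge0,\ h\ge\theta r\}$.

Put $\eta=\sqrt{\theta\bar\theta}$. Choose a unit vector $q$ orthogonal to $u_0$, to all $q_k$, and to the $u$-components of the earlier answers. Tentatively add the pair $(\eta,q)$. This adds $(r-h/\eta)_+^2/(2N)$ to $\Phi$. Let $(h,r)$ be the resulting minimizer.

*Case 1: $h\ge\eta r/2$.* Keep the pair, answer with the projection onto the new cone, and replace $\bar\theta$ by $\eta/2$. The earlier answers lie in the new, smaller cone, so they remain projections. The invariant holds, and the new ratio is $\sqrt\omega/2$.

*Case 2: $h<\eta r/2$.* Then $r>0$. Let $\pi=\partial_h\Phi(h,r)$. The directions $(1,0)$ and $(\eta,1)$ are feasible, and the added term is constant along the second. Optimality therefore gives

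$$\pi\ge\frac{r-h/\eta}{N\eta}>\frac r{2N\eta},\qquad\partial_r\Phi(h,r)\ge-\eta\pi.$$

In particular, $r<2N\eta\pi$. Also $h<N\eta^2\pi\le\pi/2$, because $\eta^2\le1/\omega$.

Since $0\le h\le\eta_kr$, each positive part in $\Phi$ increases from $(0,0)$ to $(h,r)$ by an amount in $[0,r/\sqrt N]$. Consequently,

$$\partial_h\Phi(0,0)\ge\pi-h\ge\pi/2,\qquad\partial_r\Phi(0,0)\ge-\eta\pi-2r\ge-5N\eta\pi.$$

Thus $\nabla\Phi(0,0)$ has a nonnegative inner product with both $(1,0)$ and $(10N\eta,1)$. By convexity, the origin minimizes $\Phi$ on $\{r\ge0,\ h\ge10N\eta r\}$.

Discard the tentative pair and replace $\theta$ by $10N\eta$. The new ratio is $\sqrt\omega/(10N)$, so $\theta<\bar\theta$ still holds and the earlier answers remain projections. Answer with the projection onto the new cone. It has $h=r=0$, so the invariant is preserved.

*The output.* Let the method return $v=(h,u,r)$. Add a last pair $(\bar\theta,q)$, where $q$ is orthogonal to $u$, to all $q_k$, and to the $u$-components of all answers. No answer changes. If $v\in\mathcal X$ and $|r-1|\le1/2$, then $h\ge\bar\theta/2$. Since $\theta$ was never decreased,

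$$\operatorname{Gap}_R(v)\ge h-\theta\ge4\theta>\varepsilon.\qquad\square$$

On these instances $\alpha=0$, $\beta=4$ and $\sigma(1/2)\le1/2$. Theorem 4.2 gives $O(\log\log(1/\varepsilon))$ operations. Theorem 5.1 shows that $(1-o(1))\log_2\log_2(1/\varepsilon)$ projections are necessary as $\varepsilon\to0$.

## 6 Conclusions

Parallel splitting does not need a Lagrange multiplier to solve (1)–(2) at nearly the rate $1/t$. The method has two limitations compared with [1]. It requires a radius $R$ for the test set, and its convergence theorem concerns cluster points rather than the whole sequence.

The total cost is $O(\alpha+(1+\beta)\chi)$. In the worst case, deterministic methods need order $\alpha$ evaluations, order $\beta$ products, and, already for $\beta=4$, order $\chi$ projections. We do not know whether the product $\beta\chi$ can be replaced by the sum $\beta+\chi$. We have not optimized the constants or tested the method numerically.
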